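\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Eval}{\mathrm{Eval}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\algoname}{\texttt{MaskedShares}}

\title{Privately Releasing Multivariate Quantiles and Marginals\\ Is as Hard as Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
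\maketitle

\begin{abstract}
The quantiles of one-dimensional data can be released with differential privacy (DP) in nearly linear time. In $d$ dimensions the corresponding tasks are to release the quantiles in every direction, or to release the joint CDF, which on the Boolean cube is the family of all marginals. For both tasks $\poly(d)$ records suffice, and it has long been open whether $\poly(d)$ time suffices as well. Earlier hardness results require the output to be synthetic data, or use queries built from cryptographic decryption circuits.

We prove hardness for these natural queries, with any efficiently readable data structure allowed as output. An efficient DP algorithm for either task would make DNF formulas PAC learnable by polynomial-size circuits. If local pseudorandom generators exist, then marginals cannot be released in polynomial time with error $o(1)$. Under subexponential LPN, directional medians cannot be released in polynomial time even with rank error $0.49n$. Under exponential LWE, accurate directional quantiles require time $2^{\Omega(d)}$, which is optimal up to a logarithmic factor in the exponent.
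\end{abstract}

\section{Introduction}

A short list of quantiles describes a numerical attribute well, and such a list can be published without exposing individuals. The recursive algorithm of Kaplan, Schnapp and Stemmer \cite{KSS22} estimates $m$ quantiles of $n$ sorted points under \emph{differential privacy} (DP) in time $O(n\log m)$. Most datasets, however, have many attributes. An analyst may need the quantiles of a weighted score whose weights are chosen only after publication. This gives the following problem.

\begin{definition}[The DP-Directional-Quantiles Problem]\label{def:problem}
Given a database $X$ of $n$ points in $\{0,1\}^d$, privately compute a summary from which, for any direction $u\in\Z^d$ and any $q\in(0,1)$, one can read a number $t$ with
\[
\Pr_{x\sim X}[\langle u,x\rangle<t]\le q+\alpha
\qquad\text{and}\qquad
\Pr_{x\sim X}[\langle u,x\rangle\le t]\ge q-\alpha .
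\]
We call $\alpha$ the error and $\alpha n$ the rank error.
\end{definition}

This is essentially the problem of estimating the fraction of the data in every halfspace. The other natural extension of the one-dimensional problem is to release the joint CDF $t\mapsto\Pr_{x\sim X}[x_1\le t_1,\dots,x_d\le t_d]$. After we append the complement of each bit, this is the problem of releasing all \emph{marginals}, that is, the fraction of the data satisfying each conjunction of literals. Conjunctions are halfspaces, so the second problem is a special case of the first.

Without privacy, a random sample of $O(d/\alpha^2)$ points solves both problems. With privacy, $\poly(d,1/\alpha)$ records are still enough \cite{BLR13,HR10}, but the algorithms take exponential time. The fastest known algorithm for all marginals with constant error uses $2^{\widetilde O(\sqrt d)}$ time and records \cite{TUV12}. Whether polynomial time is possible is a long-standing question, and so is the broader question of finding any natural query family that is hard to release; see \cite{UV11,TUV12} and the survey \cite{Vadhan17}. In this work we show that both problems are hard under standard cryptographic assumptions.

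\subsection{Our Contributions}

Our lower bounds apply to every $(1,\frac1{10n})$-DP algorithm. The summary may be any string, and we count both the time to produce it and the time to read one answer from it. We call an algorithm \emph{efficient} if it needs $\poly(d,1/\alpha)$ records and runs in polynomial time. Our main theorem is an unconditional reduction (Section~\ref{sec:learning}).

\begin{theorem}[Release Implies Learning]\label{thm:learn}
If marginals can be released efficiently, then DNF formulas are PAC learnable, and conjunctions are agnostically learnable, over arbitrary distributions by polynomial-size circuits. If directional quantiles can be released efficiently, then in addition halfspaces are agnostically learnable in the same sense.
\end{theorem}

Learning DNF formulas in polynomial time has been open since \cite{Valiant84}. Specific assumptions, stated in Section~\ref{sec:prelims}, give sharper conclusions. The first of these rules out every error $\alpha(d)=o(1)$ for marginals.

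\begin{theorem}[Marginals]\label{thm:marg}
Assume local pseudorandom generators (Assumption~\ref{as:prg}). For every $C$ there is a constant $\alpha>0$ such that no polynomial-time DP algorithm releases all marginals with error $\alpha$ whenever $n\ge d^C$.
\end{theorem}

For a median, any answer has error at most $1/2$. We show that no smaller constant is achievable (Section~\ref{sec:median}).

\begin{theorem}[Directional Medians]\label{thm:median}
Assume subexponential LPN (Assumption~\ref{as:lpn}). For every $\alpha<1/2$ and every $C$, no polynomial-time DP algorithm releases the median in every direction with error $\alpha$ whenever $n\ge d^C$.
\end{theorem}

Finally, on a grid of polynomial side length, the exponential running time of the known algorithms is necessary (Section~\ref{sec:lwe}).

\begin{theorem}[Exponential Time]\label{thm:lwe}
Consider directional quantiles with error $d^{-4}$, where both the points and the directions lie in $\{0,\dots,d^2\}^d$. If LWE is $H$-hard (Assumption~\ref{as:lwe}), then for all large $d=3\lambda$ and every $n$, a DP algorithm for this problem takes time at least $\big(\min\{2^{\lambda/2},H(\lambda)\}/\poly(d)\big)^{\Omega(1)}$.
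\end{theorem}

Thus polynomial hardness of LWE gives a superpolynomial lower bound, and exponential hardness gives $2^{\Omega(d)}$. Private multiplicative weights \cite{HR10} solves the same problem in time $2^{O(d\log d)}$.

\subsubsection{A Technical Overview of Our Construction: \algoname}

Every record of our database contains an encrypted $b\times v$ table of signs. Each of the $bv$ positions has its own secret key, common to all the records. A query holds the keys of one position in each of the $b$ lines. It decrypts these positions and multiplies the results, so there are $v^b$ queries.

We use two kinds of tables. In a \emph{$\sigma$-table}, where $\sigma\in\{\pm1\}$, each line is constant and the $b$ constants are random subject to having product $\sigma$. Every query evaluates to $\sigma$ on it. In a \emph{free table} all entries are independent. To someone who holds the keys of a single query, a free table on which this query evaluates to $\sigma$ looks like a $\sigma$-table (Figure~\ref{fig:tables}).

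\begin{figure}[h]
\[
\begin{pmatrix} + & \boxed{+} & + & +\\ \boxed{-} & - & - & - \\ - & - & - & \boxed{-}\end{pmatrix}
\qquad\qquad
\begin{pmatrix} - & \boxed{+} & + & -\\ \boxed{-} & + & - & + \\ + & + & - & \boxed{-}\end{pmatrix}
\]
\caption{A $(+1)$-table and a free table. The query that opens the boxed entries cannot tell them apart.}
\label{fig:tables}
\end{figure}

Change the $n$ tables from $-1$ to $+1$, one at a time. The answers of an accurate summary must change sign, so some step moves the expected answer by $\Omega(1/n)$. Now put a free table in the record changed at this step. Considering one query at a time, we find that an \emph{efficient} algorithm gives answers that have correlation $\Omega(1/n)$ with the values of the queries on this table. But these values are $v^b$ orthonormal functions of the table. By Parseval's identity, privacy allows a correlation of only $O(v^{-b/2})+\delta$. This is a contradiction once $v^b\gg n^2$.

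The record has only $bv$ entries, so a \emph{constant} $b$ defeats any polynomial number of records. A query is then a product of constantly many decryptions, and each decryption needs only a noticeable correlation with the encrypted sign. Such weak decryption can be performed by a conjunction, provided that conjunctions are hard to learn agnostically. A product of conjunctions is again a conjunction.

Three comments delimit the results.
\begin{enumerate}
\item The constant $\alpha$ in Theorem~\ref{thm:marg} depends on $C$. We do not rule out polynomial time for marginals at one fixed error such as $0.01$. For halfspaces, Theorem~\ref{thm:median} does.
\item The hard queries are unknown to the algorithm. We therefore say nothing about algorithms that have time to enumerate the query family, such as $d^{O(k)}$-time algorithms for $k$-way marginals. Corollary~\ref{cor:kway} treats faster algorithms for this family.
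\item The learners in Theorem~\ref{thm:learn} are non-uniform, and our assumptions are accordingly against circuits.
\end{enumerate}

\subsection{Related Work}

In one dimension, private quantiles are well understood both in theory \cite{BNSV15,CLNSS23} and in practice \cite{KSS22}. Halfspace counts can be released efficiently in fixed dimension \cite{MN12}, or for queries with a constant margin \cite{BLR13}. Directional quantiles under distributional assumptions are studied in \cite{BMZ22}. For marginals, see \cite{HRS12,TUV12}, and see \cite{GGKKKM26} for recent fixed-parameter algorithms.

There are three earlier kinds of hardness results. Ullman and Vadhan \cite{UV11} showed that \emph{synthetic data} is hard to generate even for two-way marginals, although these marginals are easy to release as a list of numbers. Gupta, Hardt, Roth and Ullman \cite{GHRU11} related release to agnostic learning for algorithms that access the data only through \emph{statistical queries}. Theorem~\ref{thm:learn} is a counterpart of their lower bound for unrestricted algorithms. Finally, Dwork et al.\ \cite{DNRRV09} derived hardness for arbitrary summaries from \emph{traitor tracing}, and this line was continued in \cite{Ullman13,BZ14,KMUZ16,KMUW18,GKW18}. In these works the queries are the decryption circuits of a tracing scheme. To our knowledge, no hardness for arbitrary summaries was known for marginals or for halfspaces.

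The closest works to ours are those of Kowalczyk et al.\ \cite{KMUZ16,KMUW18}. They observed that security against an adversary who sees only two queries is enough, and \cite{KMUW18} achieves this using one-way functions and garbled circuits. Our argument needs security for one query, and a decoder that only multiplies. An encrypted $\sigma$-table is a ciphertext of the scheme of Chor, Fiat and Naor \cite{CFN94}, with the roles reversed: here the individuals hold the ciphertexts and the queries hold the keys. Bounding a correlation score by privacy follows the fingerprinting method \cite{BUV14}.

We also borrow several tools from learning theory. These are the passage from refutation to learning \cite{Vadhan17b,KL18}, the encoding of local generators as examples \cite{DV21}, the approximation of parities by halfspaces in a larger space \cite{Daniely16}, and the use of LWE against halfspaces \cite{Tiegel23}.

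\section{Preliminaries}\label{sec:prelims}

A database is a finite multiset of records. Two databases are \emph{neighbors} if they differ by the presence of one record. The proofs also work when neighbors differ by a replacement.

\begin{definition}[\cite{DMNS06}]
An algorithm $\calA$ is $(\eps,\delta)$-DP if $\Pr[\calA(X)\in Y]\le e^\eps\Pr[\calA(X')\in Y]+\delta$ for all neighbors $X,X'$ and all sets $Y$.
\end{definition}

By integrating over level sets, every function $G$ with values in $[0,1]$ then satisfies
\begin{equation}\label{eq:dp}
\E\, G(\calA(X))\le e^\eps\,\E\, G(\calA(X'))+\delta .
\end{equation}

\begin{definition}
A \emph{release algorithm} for a family $\calQ$ of predicates, for $n$ records and with error $\alpha$, consists of a $(1,\frac1{10n})$-DP algorithm $\calA$ and a deterministic evaluator $\Eval$ such that for every database $X$ of $n$ records,
\[
\Pr\Big[\ \forall f\in\calQ:\ \big|\Eval(\calA(X),f)-\tfrac1n\textstyle\sum_{x\in X}f(x)\big|\le\alpha\Big]\ge 2/3 .
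\]
It has \emph{cost} $T\ge nd$ if both $\calA$ and $\Eval$ have (randomized) circuits of size $T$. We say that $\calQ$ can be released \emph{efficiently} if, for some constant $C$, cost $(nd)^C$ is achievable for all $d$, all $\alpha$ and all $n\ge(d/\alpha)^C$.
\end{definition}

The cost of an algorithm is at most polynomial in its running time and input length, and we prove all our lower bounds for the cost. We use the same terms for quantiles, with the accuracy requirement of Definition~\ref{def:problem}. Directions and thresholds are written with $O(d\log d)$ bits per coordinate, which suffices for every halfspace on the cube \cite{Muroga71}.

\begin{lemma}\label{lem:q2h}
From a summary of the directional quantiles with error $\alpha$, any halfspace query can be answered with error $2\alpha$ using at most $1/\alpha$ evaluations.
\end{lemma}
\begin{proof}
To estimate $F=\Pr_{x\sim X}[\langle u,x\rangle\le\tau]$, read the quantiles $t_q$ for $q=\alpha,2\alpha,\ldots<1$. Let $\hat q$ be the largest $q$ with $t_q\le\tau$, or $0$ if there is none. Then $F\ge\hat q-\alpha$. Moreover, either $\hat q+\alpha\ge1$ or $t_{\hat q+\alpha}>\tau$, and in both cases $F\le\hat q+2\alpha$.
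\end{proof}

\paragraph{Learning.}
Let $D$ be a distribution of labeled examples $(x,z)\in\{0,1\}^m\times\{\pm1\}$. The \emph{correlation} of a function $h$ is $\E_D[z\,h(x)]$. An agnostic learner for a class $\calG$ of $\pm1$-valued functions, with accuracy $\xi$, receives examples from an arbitrary $D$. With probability $2/3$ it outputs a circuit whose error exceeds that of the best $g\in\calG$ by at most $\xi$. We use two known reductions. Both are black-box, so they apply to learners that are themselves circuits.

\begin{lemma}[Agnostic Boosting \cite{KK09,Feldman10}]\label{lem:boost}
Suppose that a learner of size $T$ outputs, with probability $2/3$, a hypothesis of correlation at least $\beta$ on every distribution on which some $g\in\calG$ has correlation at least $\xi$. Then $\calG$ has an agnostic learner with accuracy $\xi$ and size $\poly(T,1/\beta,1/\xi)$.
\end{lemma}

\begin{lemma}[\cite{KSS94}]\label{lem:dnf}
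If conjunctions have agnostic learners of size $\poly(m,1/\xi)$, then $s$-term DNF formulas have PAC learners with error $\xi$ and size $\poly(m,s,1/\xi)$.
\end{lemma}

\paragraph{Assumptions.}
Distinguishers output $\pm1$, and their \emph{advantage} is the difference between their expected outputs on the two distributions. In each assumption the secret is drawn once and the samples are then independent.

\begin{assumption}[Local Pseudorandom Generators \cite{Goldreich00,Applebaum13,DV21}]\label{as:prg}
For every $a>1$ there are $k$ and $P:\{0,1\}^k\to\{\pm1\}$ with the following property. Let $\kappa\in\{0,1\}^\lambda$ be uniform, and let a sample be $(S,P(\kappa_S))$ for a uniform $k$-tuple $S$ of distinct indices. No family of polynomial-size circuits, given $\lambda^a$ samples, decides with error probability at most $0.01$ for all large $\lambda$ whether their labels are genuine or uniformly random.
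\end{assumption}

\begin{assumption}[Subexponential Learning Parity with Noise (LPN)]\label{as:lpn}
There is $\theta>1/2$ such that the following holds for every constant $\eta\in(0,1/2)$ and all large $\lambda$. Let $K\subseteq[\lambda]$ be uniform, and let a sample be $(x,e\prod_{i\in K}x_i)$, where $x\in\{\pm1\}^\lambda$ is uniform and the sign $e$ equals $-1$ with probability $\eta$. Circuits of size $2^{\lambda^\theta}$ distinguish such samples from uniform ones with advantage at most $2^{-\lambda^\theta}$.
\end{assumption}

\begin{assumption}[$H$-Hardness of Learning with Errors (LWE) \cite{Regev09}]\label{as:lwe}
Let $p=2\lambda^2$ and let $K\in\Z_p^\lambda$ be uniform. A sample is $(u,\langle K,u\rangle+e \bmod p)$, where $u\in\Z_p^\lambda$ is uniform and $e$ is a centered Gaussian of standard deviation $\lambda$, rounded to the nearest integer. For all large $\lambda$, circuits of size $H(\lambda)$ distinguish such samples from uniform ones with advantage at most $1/H(\lambda)$.
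\end{assumption}

The best known attacks take time $2^{\Theta(\lambda/\log\lambda)}$ for LPN \cite{BKW03} and $2^{\Theta(\lambda)}$ for LWE with these parameters.

\section{The \algoname\ Construction}\label{sec:core}

This section proves a general impossibility theorem, which does not refer to any particular query family.

Fix integers $b,v,n$. A \emph{slot} is a pair $\ell=(g,i)\in[b]\times[v]$, and a \emph{table} assigns a sign to every slot. A \emph{selector} $j\in[v]^b$ \emph{opens} the slots $(1,j_1),\dots,(b,j_b)$. For a table $y$ let
\[
\chi_j(y)=\prod_{g=1}^b y_{(g,j_g)} .
\]
Distinct selectors give distinct monomials, so the functions $\chi_j$ are orthonormal under the uniform distribution on tables.

A \emph{source} is a joint distribution of a key $K_\ell$ for every slot $\ell$, and of a context $x_r$ and a table $z_r$ for every $r\in[n]$. We call $z_r$ a \emph{pad}. The \emph{real view} of a selector $j$ consists of the keys of the opened slots, all the contexts, and all the pads. The \emph{ideal view} is the same, except that the pad entries in unopened slots are replaced by fresh uniform signs.

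\begin{definition}
A source is \emph{$T$-hiding} if for every selector, circuits of size $T$ distinguish the real view from the ideal view with advantage at most $1/(100n)$ in absolute value.
\end{definition}

\begin{algorithm}[h]
\caption{\algoname}\label{alg:ms}
\textbf{Input:} Contexts $x_1,\dots,x_n$, pads $z_1,\dots,z_n$, a pattern $\tau\in\{+1,-1,*\}^n$.
\begin{algorithmic}[1]
\For{$r=1,\dots,n$}
\If{$\tau_r=*$}
\State Let $y_r$ be a uniformly random table.
\Else
\State Draw $\rho\in\{\pm1\}^b$ uniformly subject to $\prod_g\rho_g=\tau_r$.
\State Let $y_{r,(g,i)}=\rho_g$ for every slot $(g,i)$.
\EndIf
\State Let $w_{r,\ell}=z_{r,\ell}\,y_{r,\ell}$ for every slot $\ell$.
\EndFor
\State \textbf{return} the database $\big((x_1,w_1),\dots,(x_n,w_n)\big)$.
\end{algorithmic}
\end{algorithm}

Let $X_t$ be the output of Algorithm~\ref{alg:ms} when the first $t$ entries of $\tau$ are $+1$ and the others are $-1$. Let $X_t^*$ be the output when entry $t$ of this pattern is changed to $*$. A record generated with $\tau_r=\sigma\in\{\pm1\}$ is called a \emph{$\sigma$-record}.

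A \emph{reader} is a deterministic circuit that receives a summary $s$, a selector $j$ and the keys that $j$ opens, and outputs a sign $R_j(s)$. We say that $(\calA,R)$ \emph{decodes} the source if for every $j$,
\[
\Pr[R_j(\calA(X_n))=+1]\ge 5/8
\qquad\text{and}\qquad
\Pr[R_j(\calA(X_0))=-1]\ge 5/8 .
\]
The next two lemmas bound the following quantity from above and from below:
\[
\score(s,y)=v^{-b}\sum_{j\in[v]^b}R_j(s)\,\chi_j(y)\ \in[-1,1].
\]

\subsection{Privacy Analysis}

\begin{lemma}[Privacy Bounds the Score]\label{lem:priv}
If $\calA$ is $(\eps,\delta)$-DP, then for every source, every reader and every $t\in[n]$,
\[
\E\,\score(\calA(X_t^*),y_t)\le e^\eps v^{-b/2}+\delta .
\]
\end{lemma}
\begin{proof}
Condition on the outcome of the source and on all the tables other than $y_t$. This fixes the functions $R_j$, and it fixes the database $X'$ obtained from $X_t^*$ by deleting record $t$. The table $y_t$ is still uniform. Applying \eqref{eq:dp} to $G=|\score(\cdot,y_t)|$ for each value of $y_t$ gives
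\[
\E\,|\score(\calA(X_t^*),y_t)|\le e^\eps\,\E\,|\score(\calA(X'),y_t)|+\delta .
\]
The summary $\calA(X')$ is independent of $y_t$. For each fixed $s$, orthonormality gives
\[
\E_{y_t}\,\score(s,y_t)^2=v^{-2b}\sum_jR_j(s)^2=v^{-b}.
\]
The lemma follows by the Cauchy--Schwarz inequality.
\end{proof}

If neighbors are defined by replacement, we let $X'$ have a fixed record in place of record $t$.

\subsection{Utility Analysis}

\begin{lemma}[Utility Forces a High Score]\label{lem:util}
Suppose that $(\calA,R)$ decodes the source and that both have circuits of size $T$. There is $T'=O(T+nbv)$ such that, if the source is $T'$-hiding, then some $t\in[n]$ satisfies
\[
\E\,\score(\calA(X_t^*),y_t)\ge 0.23/n .
\]
\end{lemma}
\begin{proof}
Let $j$ be a uniform selector. Write $\E$ for expectation when Algorithm~\ref{alg:ms} receives the pads of the real view of $j$, and $\E^\circ$ when it receives those of the ideal view. Given a view, a randomized circuit of size $T'$ can draw the tables, build the database, and compute $R_j(\calA(\cdot))$. It can also multiply the result by $\chi_j(y_t)$, since it drew $y_t$ itself. Its coins can be fixed without reducing its advantage. Hence $\E$ and $\E^\circ$ differ by at most $1/(100n)$ on each of these quantities.

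Let $f_t=\E^\circ R_j(\calA(X_t))$. Decoding gives $f_n\ge 1/4-1/100$ and $f_0\le-1/4+1/100$. So there is $t$ with
\[
\tfrac12(f_t-f_{t-1})\ge 0.24/n .
\]

In the ideal experiment, the unopened entries of $w_t$ are uniform and independent of everything else, including $y_t$. The joint distribution of the database and the opened keys thus depends on $y_t$ only through its $b$ opened entries. Now take $y_t$ uniform and condition on $\chi_j(y_t)=\sigma$, an event of probability $1/2$. The opened entries become uniform subject to having product $\sigma$, exactly as in a $\sigma$-record. Therefore, jointly with $j$ and the opened keys, the ideal database $X_t^*$ is distributed as $X_t$ when $\sigma=+1$ and as $X_{t-1}$ when $\sigma=-1$. It follows that
\[
\E^\circ\big[R_j(\calA(X_t^*))\,\chi_j(y_t)\big]=\tfrac12(f_t-f_{t-1})\ge0.24/n .
\]
The same expectation in the real experiment is therefore at least $0.23/n$. In the real experiment $j$ is independent of the keys, the tables and the summary, so this expectation equals $\E\,\score(\calA(X_t^*),y_t)$.
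\end{proof}

\begin{theorem}\label{thm:core}
Let $n\le v^{b/2}/300$. Suppose that $\calA$ is $(1,\frac1{10n})$-DP, that $(\calA,R)$ decodes a source, and that both have circuits of size $T$. Then the source is not $T'$-hiding, for some $T'=O(T+nbv)$.
\end{theorem}
\begin{proof}
Otherwise Lemmas~\ref{lem:priv} and~\ref{lem:util} give $0.23/n\le e/(300n)+1/(10n)<0.11/n$.
\end{proof}

In the applications, $\calA$ first maps each record to a point by a fixed rule and then runs a release algorithm. Such a map preserves privacy.

\section{From Release to Learning}\label{sec:learning}

Let $\calC$ be a class of $\{0,1\}$-valued functions on $\{0,1\}^m$. A distribution $D$ of labeled examples is \emph{$\gamma$-correlated} with $\calC$ if $|\E_D[z\,c(x)]|\ge\gamma$ for some $c\in\calC$. Let $\widetilde D$ be $D$ with the label replaced by an independent uniform sign. We consider three pairs $(\calC,\calQ)$:
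\begin{enumerate}
\item[(a)] conjunctions, and all marginals;
\item[(b)] conjunctions of at most $k$ literals, and marginals on at most $b(k+1)$ attributes;
\item[(c)] systems of two linear equations with $O(m\log m)$-bit integer coefficients, and halfspaces.
\end{enumerate}

\begin{lemma}[Release Implies Refutation]\label{lem:refute}
Let $0<\gamma\le1/2$ and $100\gamma^{-2b}\le n\le v^{b/2}/300$, and put
\[
d=bv(m+1),\qquad \alpha=\gamma^b/2^{b+3},\qquad \nu=1/(200nbv).
\]
Let $(\calC,\calQ)$ be one of the three pairs. Suppose that $\calQ$ over $\{0,1\}^d$ has a release algorithm for $n$ records with error $\alpha$ and cost $T$. Then there is a randomized circuit $B$ of size $T^{O(1)}$ such that every $D$ that is $\gamma$-correlated with $\calC$ satisfies
\[
\E\, B(D^n)-\E\, B(\widetilde D^n)\ge\nu .
\]
The exponent of $T$ is an absolute constant.
\end{lemma}
\begin{proof}
We first treat an average over $D$. Let $\Pi$ be a finitely supported distribution over $\gamma$-correlated distributions.

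\emph{The source.} Independently for each slot $\ell$, draw $D_\ell\sim\Pi$. Let the key be a pair $K_\ell=(c_\ell,\omega_\ell)\in\calC\times\{\pm1\}$ with $\omega_\ell\,\E_{D_\ell}[z\,c_\ell(x)]\ge\gamma$. Draw $n$ independent examples $(x_{r,\ell},z_{r,\ell})\sim D_\ell$. The context $x_r$ is the list $(x_{r,\ell})_\ell$, and the pad $z_r$ is the list of labels. A record $(x,w)$ is then a string of $d$ bits.

\emph{The reader.} For a selector $j$, define a function of a record by
\[
\phi(x,w)=\prod_{\ell\text{ opened}}\omega_\ell\,w_\ell\,c_\ell(x_\ell).
\]
It is a signed sum of the indicators of $2^b$ events. Each event prescribes the $b$ opened entries of $w$ and requires $c_\ell(x_\ell)=1$ in every opened slot. In cases (a) and (b), such an event belongs to $\calQ$. In case (c), it is a system of $3b$ integer equations $L_i=0$. Choose an integer $M$ larger than twice every value of $|L_i|$ on the cube. The system is then equivalent to the single equation $\sum_iM^iL_i=0$, whose coefficients have $O(d\log d)$ bits. The indicator of this equation is a difference of two halfspaces.

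In all cases, an accurate summary gives the average of $\phi$ over the database within $2^{b+1}\alpha=\gamma^b/4$. The reader outputs the sign of this estimate. It has size $T^{O(1)}$, because $2^b\le n\le T$.

\emph{Decoding.} Condition on the distributions $D_\ell$, and suppose that all the records are $\sigma$-records. They are independent, and each satisfies $\prod w_\ell=\sigma\prod z_\ell$ over the opened slots. Hence $\sigma\,\E\,\phi\ge\gamma^b$. By Chebyshev's inequality, the average of $\sigma\phi$ is at least $\gamma^b/2$ except with probability $4/(n\gamma^{2b})\le0.04$. So the reader outputs $\sigma$ with probability at least $0.96\cdot\frac23>\frac58$.

\emph{A distinguisher for $\Pi$.} By Theorem~\ref{thm:core}, for some selector a circuit of size $T^{O(1)}$ distinguishes the two views with advantage more than $1/(100n)$. Randomize the labels of the unopened slots one slot at a time. At some slot $\ell$, the expected output changes by more than $1/(100nbv)=2\nu$. The key of $\ell$ is not in the view, and the other slots are independent of $\ell$. We can therefore fix all the other inputs by averaging, and negate the output if necessary. This yields a circuit $B_\Pi$ with
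\[
\E_{D\sim\Pi}\big[\E\,B_\Pi(D^n)-\E\,B_\Pi(\widetilde D^n)\big]\ge2\nu ,
\]
and its size is bounded by a number $T_1=T^{O(1)}$ that does not depend on $\Pi$.

\emph{One distinguisher for all $D$.} There are finitely many circuits of size $T_1$. By the minimax theorem, some distribution over them has advantage at least $2\nu$ on every $\gamma$-correlated $D$. As in \cite{LY94}, draw $O(nm/\nu^2)$ circuits from this distribution. By Hoeffding's inequality and a union bound, with positive probability their average output is within $\nu/2$ of its expectation on all $2^{n(m+1)}$ inputs. Fix such a list, and let $B$ run a uniformly random member of it.
\end{proof}

\begin{lemma}[Refutation Implies Learning]\label{lem:weak}
Let $B$ be as in Lemma~\ref{lem:refute}. Let $\calG$ be a class of $\pm1$-valued functions, each of the form $\sum_ia_ic_i$ with $c_i\in\calC$ and $\sum_i|a_i|\le W$. Then $\calG$ has an agnostic learner with accuracy $W\gamma$ and size $T^{O(1)}$.
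\end{lemma}
\begin{proof}
If some $g\in\calG$ has correlation at least $W\gamma$ under $D$, then $D$ is $\gamma$-correlated with $\calC$. We construct a weak learner for such $D$ by the usual hybrid argument (cf.\ \cite{Vadhan17b,KL18}).

Let $B_i$ be the expected output of $B$ on $i$ examples from $D$ followed by $n-i$ examples from $\widetilde D$. Choose $i\in[n]$ uniformly. Draw the coins of $B$, the examples before position $i$ from $D$, and those after it from $\widetilde D$. Let $B'(x,z)$ be the output when $(x,z)$ is placed in position $i$, and put $h(x)=\frac12(B'(x,+1)-B'(x,-1))$. Then
\[
z\,h(x)=B'(x,z)-\tfrac12\big(B'(x,+1)+B'(x,-1)\big).
\]
So the expected correlation of $h$ is $\frac1n\sum_i(B_i-B_{i-1})\ge\nu/n$. Replacing the zero values of $h$ by one uniformly random sign does not change this expectation.

Correlations are at most $1$, so $h$ has correlation at least $\nu/(2n)$ with probability at least $\nu/(2n)$. Draw $O(n/\nu)$ such hypotheses, estimate their correlations within $\nu/(8n)$, and keep the best. With probability $2/3$ it has correlation at least $\nu/(4n)$. Since $n/\nu$ and $1/\gamma$ are $T^{O(1)}$, Lemma~\ref{lem:boost} completes the proof.
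\end{proof}

\paragraph{Parameters.}
Given integers $C\ge2$ and $1/\gamma\ge2$, we set
\begin{equation}\label{eq:params}
b=4C,\qquad \alpha=\frac{\gamma^b}{2^{b+3}},\qquad v=\frac{20\,b(m+1)}{\alpha},\qquad d=bv(m+1),\qquad n=\Big(\frac d\alpha\Big)^C .
\end{equation}
Then $d/\alpha=v^2/20$, so $n\le v^{b/2}/400$. Also $n\ge\alpha^{-2}\ge100\gamma^{-2b}$. The conditions of Lemma~\ref{lem:refute} therefore hold. For fixed $C$, all these parameters are polynomial in $m$ and $1/\gamma$. If $\gamma$ is fixed as well, then $\alpha$ is a constant and
\begin{equation}\label{eq:growth}
d=O(m^2),\qquad n=O(m^{2C}),\qquad 1/\nu=O(m^{2C+1}),
\end{equation}
with exponents that do not depend on $\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $C\ge2$ be an integer for which the release algorithm is efficient, and use \eqref{eq:params}. The cost is then $T=\poly(m,1/\gamma)$.

For marginals, use pair (a). The $\pm1$ version $2c-1$ of a conjunction $c$ has $W=3$, since the constant $1$ is the empty conjunction. Lemmas~\ref{lem:refute} and~\ref{lem:weak} with $1/\gamma=\lceil W/\xi\rceil$ give agnostic learners of size $\poly(m,1/\xi)$. Lemma~\ref{lem:dnf} gives the learners for DNF.

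If directional quantiles can be released efficiently, then by Lemma~\ref{lem:q2h} so can halfspaces, and in particular marginals. By Lemma~\ref{lem:exact} in Appendix~\ref{app:exact}, the $\pm1$ version of a halfspace is a combination of systems of two equations with $W=\poly(m)$. We conclude in the same way using pair (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:marg}]
We may assume that $C\ge2$ is an integer. Take $k$ and $P$ from Assumption~\ref{as:prg} with $a=6C+3$. Put $\gamma=2^{-k}$ and $m=k\lambda$, and let $\alpha$ be the constant in \eqref{eq:params}. Suppose that a polynomial-time algorithm achieves error $\alpha$, and let $B$ be the circuit that Lemma~\ref{lem:refute} gives for pair (a).

Encode a tuple $S$ by the $k$ indicator vectors of its entries, as in \cite{DV21}. Fix the seed $\kappa$. For each $\pi\in\{0,1\}^k$, the event $\kappa_S=\pi$ is a conjunction: it says that the $i$th vector vanishes at every index $t$ with $\kappa_t\ne\pi_i$. One of these $2^k$ events has probability at least $2^{-k}$, and the label is constant on it. Hence, for every seed, the distribution of a genuine sample is $\gamma$-correlated with conjunctions.

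Take $O(1/\nu^2)$ blocks of $n$ samples. For each block, subtract from the output of $B$ its output on the same block with fresh uniform labels. Given the seed, these differences are independent. Their mean is at least $\nu$ if the labels are genuine, and is $0$ if they are uniform. Comparing their average with $\nu/2$ decides between the two cases with error probability at most $0.01$. This test has polynomial size, and by \eqref{eq:growth} it uses $O(\lambda^{6C+2})\le\lambda^a$ samples for large $\lambda$. This contradicts the assumption.
\end{proof}

The reduction also applies to marginals of constant width. A \emph{$k$-junta} is a function of $k$ of the $m$ variables. The known algorithms for learning juntas take time $m^{\Omega(k)}$, even without noise and under the uniform distribution (see \cite{MOS04}).

\begin{corollary}[$k$-Way Marginals]\label{cor:kway}
Suppose that there is $C$ such that for all constants $k$ and $\alpha>0$, all large $d$ and all $n\ge d^C$, the marginals on at most $k$ attributes can be released with error $\alpha$ and cost $(nd)^C$. Then there is $C'$ such that for all constants $k$ and $\xi>0$, $k$-juntas have agnostic learners with accuracy $\xi$ and size $O(m^{C'})$.
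\end{corollary}
\begin{proof}
A $k$-junta is a signed sum of $2^k$ conjunctions of $k$ literals. Apply Lemmas~\ref{lem:refute} and~\ref{lem:weak} to pair (b), with $1/\gamma=\lceil2^k/\xi\rceil$. By \eqref{eq:growth}, the cost is $O(m^{2C(C+1)})$.
\end{proof}

\section{Sharper Bounds for Directional Quantiles}

In the next two sources, all the slots of a record use one random vector. The product of $b$ decryptions then becomes a single decryption under the sum of the keys.

\subsection{Medians with Any Nontrivial Error}\label{sec:median}

We use the fact that a polynomial of degree $O(\sqrt k)$ has the same sign as the parity of $k$ signs on most inputs.

\begin{lemma}\label{lem:parity}
For all $k\ge0$ and $A\ge1$ there is a polynomial $\pi_k$, with integer coefficients and degree at most $\Delta_k=\lfloor A\sqrt k\rfloor+1$, such that any pairwise independent uniform signs $\xi_1,\dots,\xi_k$ satisfy
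\[
\Pr\Big[\pi_k\Big(\sum_i\xi_i\Big)\cdot\prod_i\xi_i\ge1\Big]\ge1-1/A^2 .
\]
\end{lemma}
\begin{proof}
Let $\pi_k(t)=\pm\prod_r(t-r)$, where $r$ ranges over the integers with $|r|\le A\sqrt k$ and $r\not\equiv k\pmod 2$. On the integers $t\equiv k \pmod 2$ with $|t|\le A\sqrt k$, its values are nonzero integers of alternating signs. The product $\prod_i\xi_i$ also alternates as a function of $t=\sum_i\xi_i$. We choose the leading sign so that the two agree. By Chebyshev's inequality, $|\sum_i\xi_i|\le A\sqrt k$ with probability at least $1-1/A^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:median}]
Suppose that such an algorithm exists, with $C$ a positive integer. We work on $\{\pm1\}^d$, which is an affine image of $\{0,1\}^d$. Put $\zeta=1/2-\alpha$ and $A=\sqrt{80/\zeta}$. Since $\Delta_b=O(\sqrt b)$, there is a constant $b\ge3$ with
\[
b/2\ge C(\Delta_b+1)+1 .
\]
Let $\eta=\zeta/(40b)$. Fix $\theta'\in(1/2,\theta)$ and let $v=2^{\lceil\lambda^{\theta'}\rceil}$.

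\emph{The source.} The keys $K_\ell\subseteq[\lambda]$ and the contexts $x_r\in\{\pm1\}^\lambda$ are independent and uniform. The pad entry $z_{r,\ell}$ is $\prod_{i\in K_\ell}x_{r,i}$, flipped independently with probability $\eta$.

\emph{The points.} Map a record $(x,w)$ to the vector of all multilinear monomials of degree at most $\Delta_\lambda$ in $x$ and at most $\Delta_b$ in $w$. Since $\theta'>1/2$, for large $\lambda$ the dimension satisfies
\[
d\le(\lambda+1)^{\Delta_\lambda}(bv+1)^{\Delta_b}\le v^{\Delta_b+1}.
\]
Take $n=d^C$. Then $n\le v^{b/2-1}\le v^{b/2}/300$.

\emph{The reader.} Let $J$ be the symmetric difference of the opened keys, and let
\[
F(x,w)=\pi_{|J|}\Big(\sum_{i\in J}x_i\Big)\cdot\pi_b\Big(\sum_{\ell\text{ opened}}w_\ell\Big).
\]
This is a linear function of the point. Its coefficients are integers of $O(\lambda)$ bits and can be computed in time $\poly(d)$. The reader evaluates the median in this direction and outputs its sign.

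\emph{Decoding.} Consider a $\sigma$-record. If no opened pad entry was flipped, then $\prod_{i\in J}x_i\cdot\prod_{\ell\text{ opened}}w_\ell=\sigma$. Since $b\ge3$, the shares $\rho_g$ are pairwise independent and uniform, and so are the opened entries of $w$. By Lemma~\ref{lem:parity}, we have $\sigma F\ge1$ except with probability $b\eta+2/A^2=\zeta/20$.

By Markov's inequality, with probability at least $0.95$ more than $(1/2+\alpha)n$ of $n$ such records satisfy $\sigma F\ge1$. In this case every median $t$ of $F$ with error $\alpha$ satisfies $\sigma t\ge1$. So the reader is correct with probability at least $0.95\cdot\frac23>\frac58$.

\emph{Hiding.} The algorithm and the reader have size $2^{O(\lambda^{\theta'})}$. By Theorem~\ref{thm:core}, a circuit of size $2^{O(\lambda^{\theta'})}$ distinguishes the two views of some selector with advantage more than $1/(100n)$. Randomize the unopened slots one at a time. Some slot accounts for advantage $1/(100nbv)=2^{-O(\lambda^{\theta'})}$. The contexts and the pad entries of this slot are $n$ LPN samples before the step, and $n$ uniform samples after it. The rest of the view can be generated from the contexts by drawing the other keys and their noise. Since $\theta'<\theta$, this contradicts Assumption~\ref{as:lpn}.
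\end{proof}

The same proof excludes every error $\alpha<1/2$ for halfspace queries. The reader estimates the fraction of points with $F\ge1$ and compares it with $1/2$.

\subsection{An Exponential Lower Bound}\label{sec:lwe}

So far $b$ was a constant. Gaussian noise accumulates slowly enough to let $b$ be linear in the dimension.

\begin{proof}[Proof of Theorem~\ref{thm:lwe}]
Let the algorithm have cost $T$. We show that $T\ge\min\{2^{\lambda/2},H(\lambda)\}/\poly(\lambda)$. Since $T\ge n$, we may assume that $n\le2^{\lambda/2}/300$. Take $b=\lambda$ and $v=2$. For a sign $\sigma$, write $[\sigma]=0$ if $\sigma=+1$ and $[\sigma]=p/2$ if $\sigma=-1$. Then $[\sigma\sigma']\equiv[\sigma]+[\sigma']\pmod p$.

\emph{The source.} The keys $K_\ell\in\Z_p^\lambda$ and the pads are independent and uniform. The context of a record with pad $z$ consists of a uniform $u\in\Z_p^\lambda$ and the values $a_\ell=\langle K_\ell,u\rangle+e_\ell+[z_\ell]\bmod p$, with independent LWE errors $e_\ell$.

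\emph{The points.} Map the record to the point whose coordinates are those of $u$ and the $2\lambda$ values
\[
a_\ell+[w_\ell]\equiv\langle K_\ell,u\rangle+e_\ell+[y_\ell]\pmod p ,
\]
all represented in $\{0,\dots,p-1\}$. The dimension is $d=3\lambda$, and $p\le d^2$.

\emph{The reader.} Consider the direction that equals $-\sum_{\ell\text{ opened}}K_\ell \bmod p$ on the coordinates of $u$, equals $1$ on the opened slots, and equals $0$ elsewhere. The projection of a $\sigma$-record onto it is an integer in $[0,dp^2]$ that is congruent to $[\sigma]+\sum_{\ell\text{ opened}}e_\ell$ modulo $p$. The integers in this range at distance less than $p/4$ from $p\Z$ form $dp+1$ intervals. By Lemma~\ref{lem:q2h}, an accurate summary gives the fraction of the projections in these intervals within $4(dp+1)d^{-4}=o(1)$. The reader outputs $+1$ if and only if this estimate exceeds $1/2$. It has size $T\cdot\poly(\lambda)$.

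\emph{Decoding.} The sum of the opened errors has mean $0$ and variance at most $2\lambda^3$. Its absolute value is therefore at least $p/4$ with probability at most $8/\lambda$. By Markov's inequality, with probability $1-o(1)$ this happens for fewer than $n/4$ records. So the reader is correct with probability $2/3-o(1)>5/8$.

\emph{Hiding.} As in the previous proof, Theorem~\ref{thm:core} gives a circuit of size $T\cdot\poly(\lambda)$ with advantage at least $1/(200n\lambda)$ for one slot $\ell$. It distinguishes $n$ triples $(u,a_\ell,z_\ell)$ from $n$ triples $(u,a_\ell,z'_\ell)$ with fresh signs $z'_\ell$. If $\langle K_\ell,u\rangle+e_\ell$ is replaced by a uniform element of $\Z_p$, these two distributions become identical. Hence one of them gives an LWE distinguisher of size $T\cdot\poly(\lambda)$ with advantage at least $1/(400n\lambda)$. Since $n\le T$, Assumption~\ref{as:lwe} implies that $T\cdot\poly(\lambda)\ge H(\lambda)$.
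\end{proof}

\appendix
\begin{center}{\bf\Large Appendix}\end{center}

\section{Halfspaces as Disjoint Unions of Linear Systems}\label{app:exact}

The following is a form of a result of Hansen and Podolskii \cite{HP10}. We include a proof for completeness.

\begin{lemma}\label{lem:exact}
Every halfspace on $\{0,1\}^m$ is a disjoint union of $\poly(m)$ sets, each defined by two linear equations with $O(m\log m)$-bit integer coefficients.
\end{lemma}
\begin{proof}
Put $x_0=1$ and $M=m+1$. By \cite{Muroga71}, the halfspace can be written as $\sum_{k=0}^mu_kx_k>0$ with integer weights of $O(m\log m)$ bits. After multiplying the weights by $M$, it is $\sum_ku_kx_k\ge M$, where $|u_k|<2^\Lambda$ and $\Lambda=O(m\log m)$.

For $0\le i\le\Lambda$, let $L_i(x)$ be the linear form whose weights are the numbers $u_k/2^i$ rounded toward zero. Then $L_\Lambda=0$, the halfspace is $\{L_0\ge M\}$, and $|L_i-2L_{i+1}|\le M$ on the cube. In particular, $L_{i+1}\ge M$ implies $L_i\ge M$.

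Hence a point lies in the halfspace if and only if $L_{i+1}<M\le L_i$ for some $i<\Lambda$, and this $i$ is unique. For this $i$, the inequality $|L_i-2L_{i+1}|\le M$ gives $0\le L_{i+1}<M$ and $M\le L_i<3M$. Splitting according to $i$ and the two integer values $L_i$ and $L_{i+1}$ gives at most $2\Lambda M^2$ sets.
\end{proof}

\end{document}
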